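# A Short Convergence Proof for Gossip with Local Updates and Outer Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

GASLoC is a decentralized training method that combines worker-specific numbers of local steps, gossip, and outer momentum. Its nonconvex guarantee was derived from a Lyapunov function and a long analysis of local drift. We replace that argument by two inequalities in one mean-square norm, which cover all four communication schemes. The guarantee as originally stated is false, so we prove a corrected form. It keeps the original constants, adds a consensus noise term, and measures the outer step by its effective size under momentum. Explicit examples show that the corrections are necessary. The original inequality follows unchanged for moderate outer learning rates without momentum, and the improvement from $\chi$ to $\sqrt\chi$ under momentum is preserved.

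## 1 Introduction

Gossip and local updates both save communication by letting the workers' models differ. A convergence proof must show that gradients evaluated at these different models still make their average descend. In GASLoC (Anonymous, 2027; Cagnasso et al., 2026), the differences depend on the graph, on each worker's number of local steps, and on the outer momentum.

Proposition 2 of Anonymous (2027), which we call the *original bound*, addresses this setting. Its proof unrolls a recursion for the local drift, evaluates the resulting geometric sums, derives a one-round contraction for each communication scheme, and balances these estimates in a Lyapunov function. However, the original bound is false on part of its stated range, so it cannot be proved as written.

In this work, we give a short proof of a corrected statement. We track one error, the root mean square distance $D$ between a point where a gradient is evaluated and the network average. The updates are linear in the gradients, so the triangle inequality bounds $D$ by $0.51D$ plus small terms. Solving this inequality handles drift and disagreement together.

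We make three contributions:

- We prove convergence for standard, accelerated, 1-Peer and 2-Peer gossip with arbitrary local step counts. The proof has no drift recursion and no Lyapunov weight to tune.
- We recover the original bound verbatim when there is no momentum and the outer learning rate is moderate. With momentum, we obtain the announced $\sqrt\chi$ dependence.
- We give a counterexample for each difference between our statement and the original one.

## 2 Related Work

**Consensus recursions.** Koloskova et al. (2020) analyze local steps and random graphs by combining a descent lemma with a recursion for the consensus error. Takezawa et al. (2026) refine this approach for decentralized SGD and obtain a noise term that depends on the whole spectrum. Both bounds contain a term of the kind that we add. Neither has an outer step size or outer momentum. A one-round recursion is awkward under momentum, because the update is not a Euclidean contraction.

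**Unrolled dynamics.** The closest arguments to ours are those of Lian et al. (2017) and Li et al. (2019), who expand the disagreement over past gradients and use orthogonality of the noise. Our Lemma 1 is this idea written as a norm inequality. Bounding a sequence by a fraction of its own norm is the small-gain argument, used in decentralized optimization by Nedić et al. (2017). Our simplification is to apply it once, to all query points together, after subtracting the gradient at the average. The local steps then need one triangle inequality, and the graph enters through two scalar series.

**Momentum.** Our auxiliary sequence for the network average is standard (Ghadimi et al., 2015; Yan et al., 2018), and Yu et al. (2019) use it for decentralized momentum SGD. The spectral treatment of accelerated gossip is also classical (Liu & Morse, 2011). Huang et al. (2024) combine accelerated gossip with gradient tracking for nonconvex problems.

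**Lower bounds.** Our first counterexample adapts the piecewise quadratic objective with which Woodworth et al. (2020) and Glasgow et al. (2022) exhibit the bias of Local SGD.

## 3 Method and Background

**Notation.** For a collection $w=(w^1,\dots,w^n)$ of vectors in $\mathbb R^d$, let $\bar w$ be its average and let $|w|^2\triangleq\frac1n\sum_i|w^i|^2$. We identify a vector of $\mathbb R^d$ with $n$ copies of itself, so that $\pi w\triangleq w-\bar w$ is the disagreement. For random sequences indexed by $t=0,\dots,T-1$, we set

$$\langle\!\langle u,w\rangle\!\rangle\triangleq\frac1T\sum_{t=0}^{T-1}\mathbb E\langle u_t,w_t\rangle,\qquad \|w\|^2\triangleq\langle\!\langle w,w\rangle\!\rangle .$$

**GASLoC.** All workers start at the same point $x_0$. In round $t$, worker $i$ sets $x^i_{t,0}=x^i_t$ and computes

$$x^i_{t,k+1}=x^i_{t,k}-\frac{\beta}{H_i}\nabla F(x^i_{t,k};\xi^i_{t,k})\quad(0\le k<H_i),\qquad g^i_t\triangleq x^i_{t,H_i}-x^i_t .$$

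With $W_t\triangleq I-\alpha\Lambda_t$, where $\Lambda_t$ is the Laplacian of the round, the outer update is

$$y_t=x_t+\eta g_t,\qquad x_{t+1}=W_ty_t+\gamma(y_t-y_{t-1}).\tag{1}$$

Momentum starts at $t=1$, that is, $y_{-1}\triangleq y_0$. The samples are i.i.d. and independent of the graphs.

### 3.1 Communication Schemes

A Laplacian has the form $\frac12\sum_{\{i,j\}}\lambda_{ij}(e_i-e_j)(e_i-e_j)^\top$, with nonnegative weights summing to one at each node. Standard and accelerated gossip use a fixed connected graph, whose nonzero eigenvalues lie in $[1/\chi,1]$. Our upper bound uses only this spectral property, so it also covers $\Lambda=\pi$.

The randomized schemes draw an independent graph in each round. For 1-Peer it is a uniform perfect matching ($n$ even), and for 2-Peer it is a uniform cycle through all $n\ge3$ nodes with weights $\frac12$. The parameters are those of the original bound:

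| Scheme | $\rho$ | $\gamma$ |
|---|---|---|
| Standard | $\chi$ | $0$ |
| Accelerated | $\sqrt\chi$ | $(1-\sqrt{\alpha/\chi})^2$ |
| 1-Peer | $\alpha\big/\Big(1-\sqrt{1-\frac{n}{n-1}\alpha+\frac{n}{2(n-1)}\alpha^2}\Big)$ | $0$ |
| 2-Peer | $\alpha\big/\Big(1-\sqrt{1-\frac{n}{n-1}\alpha+\frac{3n}{8(n-1)}\alpha^2}\Big)$ | $0$ |

### 3.2 Convergence of GASLoC

We assume that $f$ is $L$-smooth with a minimizer $x^\star$, and that

$$\mathbb E_\xi\nabla F(x;\xi)=\nabla f(x),\qquad \mathbb E_\xi|\nabla F(x;\xi)-\nabla f(x)|^2\le\sigma^2 .$$

The original bound further assumes that each $F(\cdot;\xi)$ is $L$-smooth, which we do not need. Write

$$\Delta\triangleq f(x_0)-f(x^\star),\qquad h\triangleq\frac1n\sum_{i=1}^n\frac1{H_i},\qquad v\triangleq h\sigma^2,\qquad p\triangleq\frac\alpha\rho,\qquad s\triangleq\frac{\eta\beta}{1-\gamma},$$

and let $A^2\triangleq\frac1T\sum_{t<T}\mathbb E|\nabla f(\bar x_t)|^2$. For $0<\alpha<1$, $\beta L\le\frac18$ and $\eta\beta L\le\frac{p}{3\sqrt3}$, the original bound asserts that

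$$A^2\le\frac{4\Delta}{T\eta\beta}+\frac{2L\eta\beta v}{n}+60\beta^2L^2\sigma^2.\tag{2}$$

We establish the following corrected form in Appendix A.

**Proposition 1.** *Let $0<\alpha<1$, $0<\beta L\le\frac18$ and $0<sL\le\frac p{3\sqrt3}$. For each of the four schemes and every $T\ge1$,*

$$A^2\le\frac{4\Delta}{Ts}+\frac{2Lsv}{n}+8L^2v\Big(\beta+\frac s{\sqrt p}\Big)^2.\tag{3}$$

*The last term is at most $60\beta^2L^2\sigma^2+10L^2s^2v/p$. Moreover, (2) holds as stated if $\gamma=0$ and either $\eta^2h\le3p$ or $\sigma=0$.*

Without momentum, $s=\eta\beta$, so Proposition 1 covers the whole original range of step sizes. With momentum, the effective step $s$ replaces $\eta\beta$ in both the hypothesis and the conclusion. At the largest allowed $s$, the first term is $12\sqrt3\,\rho L\Delta/(\alpha T)$, so momentum does improve $\chi$ to $\sqrt\chi$.

The proof consists of a distance inequality and a descent inequality:

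$$D\le\Big(\frac{2s}p+\beta\Big)LD+\beta A+\sqrt v\Big(\beta+\frac s{\sqrt p}\Big),\tag{4}$$

$$A^2\le\frac{3\Delta}{Ts}+\frac{3Lsv}{2n}+L^2D^2.\tag{5}$$

Solving the first for $D$ and substituting into the second gives (3).

## 4 Counterexamples

Proposition 1 differs from (2) by an additional term, a larger noise term under momentum, and a smaller range of $\eta$ under momentum. The next result, proved in Appendix B, treats these differences in order. In each example, every $F(\cdot;\xi)$ is $L$-smooth with $L=1$.

**Proposition 2.**

*(i) There is a problem with $\Delta=0$, $\sigma=1$ and $H_i=1$ on which every scheme without momentum satisfies $\liminf_{T}A^2\ge s^2/(1296\alpha)$, whenever $1/(4\alpha)$ is an integer and $s\le\alpha$.*

*(ii) There is a problem with $\Delta=0$, $\sigma=1$ and $H_i=1$ on which accelerated gossip with $\eta=1$ satisfies $\lim_TA^2=\frac{\beta}{2n(1-\gamma)}+O(\beta^2)$ as $\beta\to0$.*

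*(iii) For every $\chi\ge1728$ and $0<\alpha<1$, there is a problem with $\sigma=0$ on which accelerated gossip with $\eta=1$ and $\beta=8\alpha/\chi$ satisfies $\liminf_TA^2>0$.*

**Consensus noise.** The complete graph and both randomized schemes have $\rho\le4$. For these, the lower bound in (i) matches our additional term up to an absolute constant, whatever $n$ and $\beta$ are. For a numerical violation of (2), take $\alpha=\frac14$, $\beta=10^{-5}$, $\eta=10^3$ and $n=10^5$. Its hypotheses hold and its right side is $2.06\cdot10^{-7}$, while $A^2>3\cdot10^{-7}$ for large $T$. The original proof loses this term by applying its gossip lemma to noise-free gradients.

**Effective step size.** Part (ii) contradicts (2) for $\gamma>\frac34$ and small $\beta$, and shows that the noise term must have order $s/n$. The steps in (iii) satisfy the original hypotheses, yet the method fails to converge with exact gradients. Thus $\eta\beta L$ must be $O(1/\chi)$, which is the order that Proposition 1 allows for fixed $\alpha$. The original proof omits momentum from the recursion for the average, and it bounds the norm of the momentum matrix by its spectral radius.

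## 5 Conclusion

One inequality for the distance to the network average controls both the local steps and the communication of GASLoC. Together with a descent inequality, it proves convergence for all four schemes, including the acceleration due to outer momentum. The resulting statement departs from the original one in three places, and a counterexample accounts for each.

## A Proof of Proposition 1

Let $a_t\triangleq\nabla f(\bar x_t)$, so that $A=\|a\|$, and let $\varepsilon^i_{t,k}\triangleq\nabla F(x^i_{t,k};\xi^i_{t,k})-\nabla f(x^i_{t,k})$. Denote by $G^i_t$ and $\varepsilon^i_t$ the averages of $\nabla f(x^i_{t,k})$ and $\varepsilon^i_{t,k}$ over $k<H_i$. Then $g=-\beta(G+\varepsilon)$. Define

$$D^2\triangleq\frac1{Tn}\sum_{t<T}\sum_{i=1}^n\frac1{H_i}\sum_{k<H_i}\mathbb E|x^i_{t,k}-\bar x_t|^2 .$$

This is finite, because $\nabla f$ is Lipschitz and the variance is bounded. Given all graphs and the samples of earlier rounds, the $\varepsilon^i_{t,k}$ of round $t$ are centered and mutually orthogonal. This fact, smoothness and Jensen's inequality give

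$$\|\varepsilon\|\le\sqrt v,\qquad\|\bar\varepsilon\|\le\nu\triangleq\sqrt{v/n},\qquad\|\bar G-a\|\le\|G-a\|\le LD.\tag{6}$$

In all four schemes $p\le1-\sqrt\gamma$, and therefore

$$M\triangleq\frac{1+\gamma}{1-\gamma}\le\frac1{1-\sqrt\gamma}\le\frac1p.\tag{7}$$

**Distance.** The inner loop gives

$$x^i_{t,k}-\bar x_t=(\pi x_t)^i-\frac\beta{H_i}\sum_{l<k}\Big[a_t+\big(\nabla f(x^i_{t,l})-a_t\big)+\varepsilon^i_{t,l}\Big].$$

Take the root mean square that defines $D$. The three parts of the sum contribute at most $\beta A$, $\beta LD$ (by Jensen's inequality) and $\beta\sqrt v$ (by orthogonality). Hence

$$D\le\|\pi x\|+\beta(A+LD+\sqrt v).$$

Lemma 2 below bounds $\|\pi x\|$, and (4) follows.

**Descent.** Put $u\triangleq\bar G+\bar\varepsilon$ and $B\triangleq\|\bar G\|$. Averaging (1) gives $\bar x_{t+1}=\bar y_t+\gamma m_t$, where $m_t\triangleq\bar y_t-\bar y_{t-1}$ satisfies $m_0=0$ and $m_t=\gamma m_{t-1}-(1-\gamma)su_t$ for $t\ge1$. Set $z_0\triangleq x_0$ and $z_{t+1}\triangleq\bar y_t+\frac\gamma{1-\gamma}m_t$. Then

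$$z_1=z_0-(1-\gamma)su_0,\qquad z_{t+1}=z_t-su_t\quad(t\ge1),\qquad \bar x_t-z_t=s\sum_{r=1}^{t-1}\gamma^{t-r+1}u_r .$$

Let $b_0\triangleq(1-\gamma)a_0$ and $b_t\triangleq\nabla f(z_t)$ for $t\ge1$. By smoothness,

$$f(z_{t+1})\le f(z_t)-s\langle b_t,u_t\rangle+\tfrac12Ls^2|u_t|^2 .$$

Since $b_t$ is determined before round $t$, we have $\mathbb E\langle b_t,\bar\varepsilon_t\rangle=0$. Summing over $t$ yields

$$2\langle\!\langle b,\bar G\rangle\!\rangle\le\frac{2\Delta}{Ts}+Ls(B+\nu)^2.\tag{8}$$

Without momentum, $b=a$. In general, Lemma 1 with $\kappa_j=\gamma^j$ gives

$$\frac{\|\bar x-z\|}s\le\frac{\gamma B}{1-\gamma}+\frac{\gamma\nu}{\sqrt{1-\gamma^2}}\le\frac{M-1}2B+(\sqrt M-1)\nu .$$

Also $\|a-b\|\le L\|\bar x-z\|+\sqrt{2L\Delta/T}$, because $|a_0|^2\le2L\Delta$. Adding $2B\|a-b\|$ to (8) and using Young's inequality, we get

$$\begin{aligned}2\langle\!\langle a,\bar G\rangle\!\rangle&\le\frac{2\Delta}{Ts}+Ls(\sqrt MB+\nu)^2+2B\sqrt{2L\Delta/T}\\&\le\frac{3\Delta}{Ts}+\frac32Ls\nu^2+Ls(3M+2)B^2 .\end{aligned}$$

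The left side equals $A^2+B^2-\|\bar G-a\|^2$. By (7), $Ls(3M+2)\le5Ls/p<1$, so the $B^2$ terms can be dropped. With (6), this proves (5).

**Combining the inequalities.** Let $N\triangleq L\sqrt v(\beta+s/\sqrt p)$. Since $\frac2{3\sqrt3}+\frac18<0.51$, inequality (4) gives $0.49\,LD\le A/8+N$. By Cauchy–Schwarz,

$$L^2D^2\le\frac{\frac1{16}+\frac16}{0.49^2}\Big(\frac{A^2}4+6N^2\Big)\le\frac{A^2}4+6N^2 .$$

Substituting into (5) proves (3). The bound on the last term follows from $8(c+c')^2\le60c^2+10c'^2$ and $h\le1$. Finally, if $\gamma=0$ and $\eta^2h\le3p$, then $8N^2\le8(1+\sqrt3)^2\beta^2L^2\sigma^2\le60\beta^2L^2\sigma^2$, and if $\sigma=0$, then $N=0$. ∎

**Lemma 1 (Sums over past rounds).** *For $r<t$, let the matrix $K_{t,r}$ depend only on $\Lambda_r,\dots,\Lambda_{t-1}$ and satisfy $\mathbb E|K_{t,r}c|^2\le\kappa_{t-r}^2|c|^2$ for every fixed $c$. Write $(Kw)_t\triangleq\sum_{r<t}K_{t,r}w_r$. Then*

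$$\|Kw\|\le\|w\|\sum_{j\ge1}\kappa_j\ \text{ for } w\in\{G-a,\bar G\},\qquad\|Kw\|^2\le\|w\|^2\sum_{j\ge1}\kappa_j^2\ \text{ for } w\in\{\varepsilon,\bar\varepsilon\}.$$

*Proof.* The sequence $Kw$ is the sum over $j\ge1$ of the sequences $(K_{t,t-j}w_{t-j})_t$, taken to be zero for $t<j$. Since $w_r$ is independent of $K_{t,r}$, the $j$-th sequence has norm at most $\kappa_j\|w\|$. The first claim is the triangle inequality. For the noise, conditioning on all graphs shows that these sequences are orthogonal, which gives the second claim. ∎

**Lemma 2 (Disagreement).** *In all four schemes, $\|\pi x\|\le\frac{2s}pLD+s\sqrt{v/p}$.*

*Proof.* Update (1) is linear and commutes with $\pi$, and $\pi x_0=0$. Hence $\pi x=\eta Kg$ for matrices $K_{t,r}=K_{t,r}\pi$ that depend only on $\Lambda_r,\dots,\Lambda_{t-1}$. Since $\pi a=0$,

$$\pi x=-(1-\gamma)s\,\big[K(G-a)+K\varepsilon\big].$$

By Lemma 1 and (6), it suffices to find admissible $\kappa_j$ with

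$$(1-\gamma)\sum_{j\ge1}\kappa_j\le\frac2p,\qquad(1-\gamma)^2\sum_{j\ge1}\kappa_j^2\le\frac1p.\tag{9}$$

*Without momentum.* Here $K_{t,r}=W_{t-1}\cdots W_r\pi$. We claim that $\mathbb E|W_tc|^2\le(1-p)^2|c|^2$ when $c=\pi c$. For a fixed graph, this follows from its spectrum. For a random graph, permutation symmetry makes $\mathbb EW_t^2$ act on the range of $\pi$ as the scalar

$$\tfrac1{n-1}\operatorname{tr}\big(\pi-2\alpha\Lambda_t+\alpha^2\Lambda_t^2\big).$$

The nonzero entries in a row of $\Lambda_t$ are $(\frac12,-\frac12)$ for 1-Peer and $(\frac12,-\frac14,-\frac14)$ for 2-Peer. Thus $\operatorname{tr}\Lambda_t=\frac n2$, while $\operatorname{tr}\Lambda_t^2$ is $\frac n2$ or $\frac{3n}8$, and the scalar equals $(1-p)^2$. By independence of the graphs, $\kappa_j=(1-p)^j$ is admissible, and it satisfies (9).

*With momentum.* Let $q\triangleq\sqrt\gamma$ and fix an eigenvalue $\lambda\in[1/\chi,1]$ of $\Lambda$. Since $(1-q)^2\le\alpha\lambda\le1$, we can write $1+\gamma-\alpha\lambda=2q\cos\theta$ with $\cos\theta\in[0,1]$. By (1), $K_{r+j,r}$ acts on this eigenspace as $q^jc_j$, where

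$$c_0=1,\qquad c_1=2\cos\theta-q\,\mathbf 1_{\{r=0\}},\qquad c_{j+1}=2\cos\theta\,c_j-c_{j-1}.$$

The solution is $c_j=\cos j\theta+(c_1-\cos\theta)\frac{\sin j\theta}{\sin\theta}$, with the ratio read as $j$ at $\theta=0$. Since $|c_1-\cos\theta|\le1$, we have $|c_j|\le j+1$. So $\kappa_j=(j+1)q^j$ is admissible, and

$$(1-\gamma)\sum_{j\ge0}(j+1)q^j=\frac{1+q}{1-q},\qquad(1-\gamma)^2\sum_{j\ge0}(j+1)^2\gamma^j=M .$$

Now (7) gives (9). ∎

## B Proof of Proposition 2

**Proof of (i).** Take $d=1$, $x_0=0$, $f'(x)=(2x+|x|)/3$ and $F(x;\xi)=f(x)+\xi x$ with $\xi$ standard Gaussian. The update is

$$x_{t+1}=W_t\big(x_t-sf'(x_t)-s\xi_t\big).$$

The matrix $W_t$ has nonnegative entries and diagonal at least $1-\alpha$. The map $x\mapsto x-sf'(x)$ has slope at least $1-\alpha$.

Let $J=1/(4\alpha)$ and $t\ge J$. Lowering each of $\xi^i_{t-J},\dots,\xi^i_{t-1}$ by $c\ge0$ lowers no iterate, and it raises $x^i_t$ by at least $Jsc(1-\alpha)^{2J}\ge Jsc/2$. Let $Z$ be the mean of these $J$ samples. Subtracting $2Z$ from each is a reflection, so it preserves their law, and it moves $x^i_t$ by at least $Js|Z|$. Consequently,

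$$\mathbb E|x^i_t|\ge\frac{Js}2\,\mathbb E|Z|\ge\frac{s\sqrt J}3=\frac s{6\sqrt\alpha}.$$

Averaging the update gives

$$\mathbb E\bar x_{t+1}=\Big(1-\frac{2s}3\Big)\mathbb E\bar x_t-\frac s{3n}\sum_i\mathbb E|x^i_t|,$$

so $\limsup_t\mathbb E\bar x_t\le-s/(12\sqrt\alpha)$. The claim follows from $|f'(x)|\ge|x|/3$ and Jensen's inequality.

**Proof of (ii).** Take $d=1$, $x_0=0$ and $F(x;\xi)=x^2/2+\xi x$ with $\xi$ standard Gaussian. For $t\ge1$,

$$\bar y_t=(1-\beta)\bar x_t-\beta\bar\xi_t=r_1\bar y_{t-1}-r_2\bar y_{t-2}-\beta\bar\xi_t,$$

where $r_1=(1-\beta)(1+\gamma)$ and $r_2=(1-\beta)\gamma$. This autoregression is stable, since $0<r_2<1$ and $0<r_1<1+r_2$. Its Yule–Walker equations give

$$\lim_t\mathbb E\bar y_t^2=\frac{(1+r_2)\,\beta^2/n}{(1-r_2)(1+r_2-r_1)(1+r_2+r_1)}=\frac\beta{2n(1-\gamma)}+O(\beta^2),$$

where we used $1+r_2-r_1=\beta$. The claim follows from $\mathbb E\bar y_t^2=(1-\beta)^2\mathbb E\bar x_t^2+\beta^2/n$.

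**Proof of (iii).** We use unequal step counts to send two pairs of workers into different wells. Take the 4-cycle with weight $1-1/\chi$ on the edges $12$ and $34$, and weight $1/\chi$ on the edges $23$ and $41$. Its eigenvalues are $0$, $1/\chi$, $1-1/\chi$ and $1$, and $\omega=(-1,-1,1,1)$ is an eigenvector for $1/\chi$. Let $(H_i)=(1,1,2,2)$ and $\mu=\alpha/\chi$, so that $\beta=8\mu$.

For $\delta>0$, put $\ell=(1-\mu)\delta$ and $P=(\beta/2,-\ell-\mu\delta/2)$. On $\mathbb R^2$, define

$$f(c,w)=\zeta(c)+\varphi(w)+\delta\,\psi\big((c,w)-P\big),$$

where:

- $\zeta'$ equals $-1$ on $(-\infty,18]$, equals $0$ on $[20,\infty)$, and is linear in between.
- $\varphi'$ is $\frac12$-Lipschitz and compactly supported, and equals $\delta/8$ on $[-\delta,0]$ and $-\delta/8$ on $[\ell,\delta]$.
- $\psi$ is a fixed smooth function supported within distance $\beta/4$ of the origin, with $\nabla\psi(0)=(0,-4/\beta)$.

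For small $\delta$, the function $f$ is $1$-smooth and attains its minimum. Use exact gradients and start at $x_0=(0,-\ell)$. In round $0$, workers 1 and 2 reach $(\beta,-\delta)$, while workers 3 and 4 pass through $P$ and reach $(\beta,\delta)$.

We show by induction that all later queries have first coordinate at least $\beta$, and hence avoid the support of the last term of $f$. While this holds, the first coordinate of each $g^i_t$ lies in $[0,\beta]$. The workers' first coordinates agree and increase until they exceed $17$. Afterwards their mean stays above $17$. By the bounds on $K_{t,r}$ in the proof of Lemma 2, each differs from the mean by at most $\sqrt n\,\beta\sum_j\kappa_j\le2\beta/\mu=16$. This completes the induction.

In the second coordinate, gossip maps $\delta\omega$ to $\ell\omega$, and the local steps map $\ell\omega$ back to $\delta\omega$. The momentum term in that coordinate is therefore always zero. For every $t\ge1$, the second coordinate of $\bar x_t$ is $0$, so $|\nabla f(\bar x_t)|\ge\varphi'(0)=\delta/8$. ∎
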